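# Limits of Stability for Generalized Orthogonal Matching Pursuit: Worst-Case Noise Amplification with Wide Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized orthogonal matching pursuit (gOMP) selects $N$ indices per iteration. We study the best constant $\mathcal C_k$ such that, after a prescribed number $k$ of iterations, $\|\mathbf x^k-\mathbf x\|_2\le\mathcal C_k\|\mathbf v\|_2$ for all $K$-sparse signals $\mathbf x$ and all noise vectors $\mathbf v$. Our results hold with probability tending to one for $m\times n$ Gaussian matrices with $n\ge m^3$ and $N\le m/\lambda^3$, where $\lambda=\ln(n/m)$. We construct noise under which gOMP finds a 1-sparse signal at once and later erases it. This gives $\mathcal C_k=\Omega(1+kN\lambda/m)$ when $kN\lambda/m\le\sqrt\lambda/\ln^3\lambda$, and $\mathcal C_k\ge(n/m)^{\alpha/(1-\alpha)+\ln(1-\alpha)-o(1)}$ when $kN/m\to\alpha\in(0,1)$. We prove matching upper bounds when $N\le K$, $NK\lambda/m$ is small and $k\ge\max\{K,8K/N\}$. It follows that, in this setting, uniform stability with any prescribed iteration count requires $m=\Omega(NK\log(n/m))$. The factor $N$ in the known sufficient measurement size therefore cannot be removed.**

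***Index Terms*—Compressive sensing, generalized orthogonal matching pursuit (gOMP), stable recovery, lower bounds, Gaussian matrices**

## I. Introduction

Generalized orthogonal matching pursuit (gOMP) [1] estimates a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf{\Phi x}+\mathbf v,\qquad\mathbf\Phi\in\mathbb R^{m\times n},$$

by the iteration in Table I. For $N=1$ it is orthogonal matching pursuit (OMP). Ties may be broken by any rule. If the residual vanishes, the algorithm stops and its estimate stays fixed. We only consider iteration counts with $kN\le m$.

**TABLE I. Iteration $k$ of gOMP, starting from $T^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$**

| Step | Operation |
|---|---|
| Select | $\Lambda^k$ indexes the $N$ largest magnitudes of $\mathbf\Phi'\mathbf r^{k-1}$ outside $T^{k-1}$ |
| Merge | $T^k=T^{k-1}\cup\Lambda^k$ |
| Fit | $\mathbf x^k$ is the least squares estimate supported on $T^k$ |
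| Update | $\mathbf r^k=\mathbf y-\mathbf{\Phi x}^k$ |

The *stability constant* $\mathcal C_k\in[0,\infty]$ is the least constant such that

$$\|\mathbf x^k-\mathbf x\|_2\le\mathcal C_k\|\mathbf v\|_2\quad\text{for all $K$-sparse $\mathbf x$ and all $\mathbf v$.}\tag{1}$$

Known bounds on $\mathcal C_k$ use the restricted isometry constant $\delta_s$, the least $\delta$ with $|\|\mathbf{\Phi z}\|_2^2-\|\mathbf z\|_2^2|\le\delta\|\mathbf z\|_2^2$ for all $s$-sparse $\mathbf z$. Stability of OMP after $O(K)$ iterations is due to Zhang [5] (see also [6]). For gOMP, Wang, Kwon and Shim [2] stated a constant bound after $\lceil10K/N\rceil$ iterations under $\delta_{11K+N-1}<0.0627$. They inferred that $O(K\log(n/K))$ Gaussian measurements suffice. Their revision with Li [3] takes $N\le K$ and uses instead

$$k_0=\max\{K,\lfloor8K/N\rfloor\}\ \text{ iterations},\qquad\delta_{\max\{9,N+1\}K}\le1/8.\tag{2}$$

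Gaussian matrices satisfy (2) once $m$ is of order $NK\log(n/(NK))$ [7], which has the earlier order when $N$ is bounded. In the noiseless case, Xu [4] needs only an isometry condition of order $9K$ together with linear independence of the selected columns. One might therefore expect the measurement size required by (2) to be an artifact of the proof.

We show that it is not. Throughout, $\mathbf\Phi$ has independent $\mathcal N(0,1/m)$ entries and

$$m\to\infty,\qquad n\ge m^3,\qquad1\le N\le m/\lambda^3,\qquad\lambda=\ln(n/m).\tag{3}$$

Put

$$b=\frac m\lambda,\qquad J=\frac{kN}b,\qquad J_*=\frac{\sqrt\lambda}{\ln^3\lambda},\qquad\psi(\alpha)=\frac\alpha{1-\alpha}+\ln(1-\alpha).$$

Under (3), we prove the following with probability tending to one.

1) For every $K\ge1$, we have $\mathcal C_k\ge c\min\{1+J,J_*\}$. If $kN/m\to\alpha\in(0,1)$, then $\mathcal C_k\ge(n/m)^{\psi(\alpha)-o(1)}$.

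2) Suppose $N\le K$, $NK\le cb$ and $k\ge k_0$. Then $\mathcal C_k$ has order exactly $1+J$ for $J\le J_*$, and the exponent $\psi(\alpha)$ is exact.

3) Whatever iteration count is prescribed, a bounded stability constant requires $m=\Omega(NK\lambda)$.

Earlier negative results concern other questions, such as the isometry threshold for correct selections by gOMP [9] or support recovery by OMP under random noise [10]. To our knowledge, 1) and 2) are new even for OMP. They contrast with equality-constrained basis pursuit, which is stable with $O(K\log(n/K))$ Gaussian measurements without knowing the noise level [8].

Section II presents the construction, and Section III states the results. Sections IV and V prove the lower and upper bounds, and Section VI concludes.

We use the following notation. The columns of $\mathbf\Phi$ are $\boldsymbol\phi_j=\mathbf a_j/\sqrt m$ for $0\le j<n$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $\mathbf z_U$ is $\mathbf z$ with its entries outside $U$ set to zero. The operator $\mathbf P_W^\perp$ projects onto the orthogonal complement of a subspace $W$, or of the columns indexed by a set $W$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. All estimates are for large $m$, and "w.h.p." means with probability tending to one. By (3),

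$$\ln m\le\lambda/2,\qquad\ln n\le3\lambda/2,\qquad1\le N\le b/\lambda^2.$$

## II. Preliminaries

We use a standard fact [15]. The singular values of a $D\times s$ standard Gaussian matrix with $s\le D$ lie in

$$[\sqrt D-\sqrt s-x,\ \sqrt D+\sqrt s+x],\tag{4}$$

and each side fails with probability at most $e^{-x^2/2}$.

Short runs are excluded by an elementary lemma. The effect it describes was observed numerically in [4].

*Lemma 2.1:* Almost surely, $\mathcal C_k=\infty$ for all $k<K$.

*Proof:* See Appendix A. ∎

We now describe the construction. Fix $L\ge10$. In this section, Section IV and the appendices, constants depend only on $L$. A *profile* consists of:

- an integer $t$ with $b\le t\le(1-1/L)m$;
- an $\eta$-Lipschitz function $\mu:[0,\infty)\to[1/L,L]$, where $\eta=\eta(L)\in(0,1]$ is fixed in Appendix B.

Write $Z(s)=\int_0^s\mu$. For $1\le i\le t$, choose

$$\sqrt{2\mu(i/b)/b}\le h_i\le(1+1/\lambda)\sqrt{2\mu(i/b)/b}.\tag{5}$$

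Let $\gamma=1/J_*$ and $\nu_i=(1+\gamma)m/(m-i)$. Starting from $\sigma_1=R_1=1$ and $p_1=0$, define

$$\begin{aligned}\zeta_i&=h_i\sigma_i,&\sigma_{i+1}^2&=\sigma_i^2-\zeta_i^2,\\ d_i&=R_i\sqrt{2\nu_i/b},&R_{i+1}^2&=R_i^2-d_i^2,\qquad p_{i+1}=p_i+h_id_i/\sigma_{i+1}.\end{aligned}$$

Put $p=p_{t+1}$ and introduce an auxiliary index $*$. Set

$$\zeta_*=\sigma_{t+1},\qquad u_i=d_i\sqrt{1-h_i^2}-p_i\zeta_i,\qquad u_*=-p\zeta_*.$$

We regard $\boldsymbol\zeta$ and $\mathbf u$ as vectors indexed by $\{1,\dots,n-1\}\cup\{*\}$, with all other entries zero. Then $\|\boldsymbol\zeta\|=1$. For $1\le f\le t+1$, let

$$\mathbf g^f=\mathbf u+p_f\boldsymbol\zeta,\qquad U_f=\{f,\dots,t\}\cup\{*\},\qquad\boldsymbol\xi=\mathbf g^{t+1}=\mathbf u+p\boldsymbol\zeta.$$

The support of $\boldsymbol\xi$ is exactly $\{1,\dots,t\}$.

*Lemma 2.2:* The following hold for every profile and every choice in (5).

1) We have $\sigma_i\asymp e^{-Z(i/b)}$ and $R_i\asymp(1-i/m)^{(1+\gamma)\lambda}$. Moreover,

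$$\zeta_i\asymp\frac{\sigma_i}{\sqrt b},\quad d_i\asymp\frac{R_i}{\sqrt b},\quad p_{i+1}-p_i\asymp\frac{R_i}{b\sigma_i},\quad\ln\frac{\sigma_i}{\sigma_{i+1}}\asymp\frac1b,\quad\frac1{2b}\le\ln\frac{d_i}{d_{i+1}}\le\frac Cb.$$

2) The vector $\mathbf g^f_{U_f}$ is orthogonal to $\boldsymbol\zeta$. Its squared norm is $R_f^2-R_{t+1}^2$, and its $\ell_1$-norm is at most $C\sqrt bR_f$. In particular, $\mathbf u\perp\boldsymbol\zeta$ and $\|\mathbf u\|\le1$.

3) If $f\le i\le t$, then $-(1-c)d_f\le g_i^f\le d_i$. If $\max\{1,f-6b\}\le i<f$, then $d_i\sqrt{1-h_i^2}\le g_i^f\le Cd_i$.

*Proof:* See Appendix B. ∎

In the *planted model*, $\mathbf A=[\mathbf a_1,\dots,\mathbf a_{n-1},\mathbf a_*]$ is a standard Gaussian matrix and

$$\mathbf a_0=\mathbf A\boldsymbol\zeta.\tag{6}$$

The vector $\mathbf a_*$ is not a column of the measurement matrix. Thus column $0$ is close to a combination of columns $1,\dots,t$, which we call *planted*.

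We use two profiles. Below, $s_0=s_0(L)$ is a sufficiently large constant.

*Profile I.* Take $L=10$ and $b\le t\le J_*b$. The function $\mu$ equals $1/10$ on $[0,2s_0]$, then rises with slope $\eta$ to $1$, and stays there.

*Profile II.* Fix $\alpha'\in(0,1)$ and $z\in(\alpha',\alpha'/(1-\alpha'))$. Choose $0<\varepsilon\le\min\{1/10,\alpha'/4\}$ with

$$z(1-\alpha'+2\varepsilon)+2\varepsilon<\alpha'.\tag{7}$$

Fix a bounded Lipschitz function $\bar\mu\ge\varepsilon$ that equals $\varepsilon$ on $[0,\alpha'-\varepsilon]$ and satisfies $\int_0^{\alpha'}\bar\mu=z$. Take $t=\lfloor\alpha'm\rfloor$ and $\mu(s)=\bar\mu(s/\lambda)$. This is a profile for a suitable fixed $L$ and all large $m$.

With either profile, the relation (6) can be hidden in a Gaussian matrix.

*Proposition 2.3:* Fix $t$ disjoint subsets of $\{1,\dots,n-1\}$, each of size $\lfloor(n-1)/t\rfloor$. Draw $\ell_i$ uniformly from the $i$th subset and $h_i$ uniformly from (5), all independently. Generate the planted model, relabeled so that planted column $i$ has position $\ell_i$. For Profiles I and II, the law of $[\mathbf a_0,\dots,\mathbf a_{n-1}]$ is within $o(1)$ of the standard Gaussian law in total variation.

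*Proof:* See Appendix C. ∎

Choosing one column per subset, with exponentially decaying weights, is a device from sparse superposition codes [14]. The proof adapts the conditional second moment method used by Reeves, Xu and Zadik [13].

In the planted model we run gOMP with the matrix $[\mathbf a_0,\dots,\mathbf a_{n-1}]$ and the data

$$\mathbf A\boldsymbol\xi=p\,\mathbf a_0+\mathbf{Au}.\tag{8}$$

Omitting the common factor $m^{-1/2}$ changes neither the selections nor the estimates. In the *forced run*, the first iteration selects index $0$ and the $N-1$ best other indices. Later iterations follow Table I. Put

$$S_k=T^k\setminus\{0\},\quad W_k=\operatorname{span}(\boldsymbol\zeta,\mathbf e_j:j\in S_k),\quad V_k=W_k+\mathbb R\mathbf u,\quad\boldsymbol\rho^k=\mathbf P_{W_k}^\perp\mathbf u.$$

Then $\mathbf r^k=\mathbf P^\perp_{\mathbf AW_k}\mathbf{Au}$ for $k\ge1$. If $kN\le t$, some planted index is unselected. Hence $\boldsymbol\xi\notin W_k$, so $\boldsymbol\rho^k\ne\mathbf 0$ and almost surely $\mathbf r^k\ne\mathbf 0$.

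*Proposition 2.4:* There are random vectors $\mathbf w^k$ and random variables $\beta_j\ge0$ such that, in the forced run and for $1\le k\le t/N$,

$$\frac{\mathbf A'\mathbf r^k}{\|\mathbf r^k\|}=\frac{\|\mathbf r^k\|}{\|\boldsymbol\rho^k\|^2}\,\boldsymbol\rho^k+\mathbf P_{V_k}^\perp\mathbf w^k.\tag{9}$$

They satisfy $|w_j^k|\le\beta_j$ whenever $|\ln\|\mathbf r^k\||\le\lambda^2$, and

$$\mathbb P(\beta_j\ge s)\le C\lambda^2s\,e^{-s^2/2}\qquad(s\ge1).\tag{10}$$

*Proof:* See Appendix D. ∎

Fletcher and Rangan [11] described the incorrect correlations of a genie-aided OMP by Brownian motions. Proposition 2.4 combines their idea with Gaussian conditioning, as used in [12], to cover all columns in a run that may select unplanted indices.

## III. Noise Amplification of gOMP

We begin with the lower bound. The iteration count $k$ may depend on $m$.

*Theorem 3.1 (Lower bound on the stability constant):* Assume (3) and let $K\ge1$.

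1) W.h.p., $\mathcal C_k\ge c\min\{1+J,J_*\}$, where $c>0$ is absolute.

2) If $\liminf kN/m\ge\alpha\in(0,1)$, then for each fixed $\epsilon>0$, w.h.p. $\mathcal C_k\ge(n/m)^{\psi(\alpha)-\epsilon}$.

On the same events, these lower bounds also hold for every $\mathcal C_{k'}$ with $k\le k'\le m/N$.

Lemma 2.1 forces gOMP to select at least $NK$ indices. Theorem 3.1 then converts this number into a loss of stability.

*Corollary 3.2 (Necessary measurement size):* Under (3), w.h.p.

$$\min_{k\le m/N}\mathcal C_k\ge c\min\{NK\lambda/m,\ J_*\}.$$

Hence $\mathcal C_k\le B$ for a fixed $B$ requires $m\ge cNK\lambda/B$. If $\liminf NK/m\ge\alpha\in(0,1)$, then for each fixed $\epsilon>0$ the minimum is w.h.p. at least $(n/m)^{\psi(\alpha)-\epsilon}$.

*Proof:* Lemma 2.1 covers $k<K$. If $NK\le m$, Theorem 3.1 applied at $K$ covers all remaining counts. ∎

The upper bound limits how far the estimate can move, for arbitrary data.

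*Theorem 3.3 (Upper bound on the drift of the estimate):* Assume (3) and fix $\bar\alpha<1$. There is $C=C(\bar\alpha)$ such that w.h.p., for all $\mathbf y\in\mathbb R^m$ and all $0\le l\le k$ with $lN\le b$ and $\alpha:=kN/m\le\bar\alpha$,

$$\|\mathbf x^k-\mathbf x^l\|\le C(1+J)\exp\big(\lambda\psi(\alpha)+C\alpha\ln\lambda\big)\|\mathbf r^l\|.\tag{11}$$

*Corollary 3.4 (Sharpness):* Assume (3), $N\le K$, $k\ge k_0$, and $NK\le cb$ for a sufficiently small absolute constant $c$.

1) If $J\le J_*$, then w.h.p. $\mathcal C_k\asymp1+J$, with absolute constants.

2) If $kN/m\to\alpha\in(0,1)$, then $\ln\mathcal C_k/\ln(n/m)\to\psi(\alpha)$ in probability.

*Proof:* By [7], w.h.p. $\delta_{\max\{9,N+1\}K}\le0.05$. Under this condition and $N\le K$, [3, Theorems 2 and 3, Remark 4] bounds both $\|\mathbf r^{k_0}\|$ and $\|\mathbf x^{k_0}-\mathbf x\|$ by an absolute constant times $\|\mathbf v\|$. Since $k_0N\le b$, we may apply (11) with $l=k_0$. For $J\le J_*$ the exponential factor is bounded, because $\psi(\alpha)=O(\alpha^2)$. Theorem 3.1 supplies the lower bounds. ∎

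*Remark 1 (Two competing rates):* Section V shows that $\alpha m$ selections shrink the residual by a factor of about $(1-\alpha)^\lambda$ or better. It also shows that the smallest singular value of the selected columns is at least about $e^{-\lambda\alpha/(1-\alpha)}$. The ratio of these quantities is $e^{\lambda\psi(\alpha)}$. For $J\le J_*$ the two rates cancel, so each group of $b$ selections adds at most a constant to $\mathcal C_k$. Our example aligns these contributions. The singular value bound alone would give only $e^{O(J)}$.

*Remark 2 (Measurement size):* Suppose $N\le K$, $K\ge\ln^3n$ and $n\ge(NK)^4$. Then (3) holds throughout $NK\le m\le NK\ln n$. By Corollary 3.2 and [3], the Gaussian measurement size for stability with a prescribed iteration count has order exactly $NK\log n$. At $m=2NK$, for example, $\mathcal C_k\ge(n/m)^{0.3}$ for every $k$. Lemma 2.1 also shows that the iteration counts stated in [2] cannot be valid when they are below $K$.

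*Remark 3 (Pruning and stopping):* The bad estimate has at least $b$ nonzero entries and vanishes on the true support. Keeping its $K\le b$ largest entries and refitting, as in [3], therefore does not repair it. A fixed residual threshold does not help either, since the example can be scaled up. Our lower bounds do not cover a threshold tuned to $\|\mathbf v\|$, or noise chosen independently of $\mathbf\Phi$.

## IV. Proof of Theorem 3.1

### A. Outline and Reduction

The main step is the following statement, which we prove in Sections IV-B to IV-D.

*Claim.* In the planted model, with probability $1-o(1)$ uniformly over profiles and choices in (5), we have $\|\mathbf{Au}\|\le2\sqrt m$, and gOMP on the data (8) stops with the estimate $\boldsymbol\xi$ after selecting at most $t+b$ indices.

Assume the claim. Take $\mathbf x=p\,\mathbf e_0$ and $\mathbf v=\mathbf{Au}/\sqrt m$. The final estimate vanishes at index $0$, so

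$$\mathcal C_k\ge\frac p2\ge\frac cb\sum_{i=1}^t\frac{R_i}{\sigma_i}\qquad\text{whenever }t+b\le kN\le m.\tag{12}$$

Up to constants, the right side does not depend on the choices in (5). Proposition 2.3 therefore transfers this bound to the Gaussian matrix.

For part 1), first suppose $J\ge3$. Use Profile I with $t=\lfloor\min\{J-1,J_*\}b\rfloor$. Here $Z(s)\ge s-C$, so $\sigma_i\le Ce^{-i/b}$. Since $\gamma J_*=1$ and $J_*^2\le\lambda$, Lemma 2.2 also gives $R_i\ge ce^{-i/b}$. Thus (12) is at least $ct/b$. If $J<3$, the pair $\mathbf x=\mathbf e_0$, $\mathbf v=-\boldsymbol\phi_0$ shows that w.h.p. every stability constant is at least $1/2$.

For part 2), use Profile II with $\alpha'<\alpha$. The last $\lfloor b\rfloor$ terms of (12) give

$$\mathcal C_k\ge cR_t/\sigma_t=\exp\big(\lambda[z+\ln(1-\alpha')-o(1)]\big).$$

Take $\alpha'$ close to $\alpha$ and $z$ close to $\alpha'/(1-\alpha')$.

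To prove the claim, we show by induction that gOMP selects the planted indices in nearly increasing order. The induction stops when about $c_0b$ of them remain, where $c_0<1/2$ is a small constant. A restricted isometry argument then finishes the run.

### B. Three Events

Put $\omega=\ln^2\lambda/\sqrt\lambda$, so that $\gamma=\omega\ln\lambda$. Each of the following events holds w.h.p.

**(E1)** *We have $\|\mathbf{Au}\|\le2\sqrt m$, and index $0$ has strictly the largest correlation with the data.*

The first assertion follows from $\|\mathbf u\|\le1$. For the second, $t\ge b$ gives $p\ge c$. Hence $\|\boldsymbol\xi\|\le Cp$ and $|\xi_j|\le Cp/\sqrt b$. Gaussian tail bounds give $\langle\mathbf a_0,\mathbf A\boldsymbol\xi\rangle\ge pm/2$ and, for all $j\ge1$,

$$|\langle\mathbf a_j,\mathbf A\boldsymbol\xi\rangle|\le2m|\xi_j|+C\|\boldsymbol\xi\|\sqrt{m\lambda}\le Cp\sqrt{m\lambda}=o(pm).$$

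On (E1), the forced run is the actual run.

**(E2)** *All $\beta_j$ are at most $3\sqrt\lambda$, and $|E|\le2b/\lambda^2$.* Here $E\subseteq\{1,\dots,n-1\}$ consists of:

- the indices in $S_1$;
- the planted indices with $\beta_j>\ln\lambda$;
- the unplanted indices with $\beta_j>\sqrt{2\lambda}+1$.

The first assertion is a union bound using (10). Since $n=me^\lambda$, (10) also shows that the last two groups have expected size $o(m/\lambda^3)$. The second assertion follows from Markov's inequality and $|S_1|<N$. We call indices outside $E$ *regular*.

For the third event, let $\mathcal F$ be the following deterministic family. A set $S\subseteq\{1,\dots,n-1\}$ belongs to $\mathcal F$ if $f:=|S|+1\le t$ and if, outside $[f-\omega b,f+\omega b]$, it differs from $\{1,\dots,f-1\}$ in at most $2b/\lambda^2$ indices. Then

$$\ln|\mathcal F|\le\ln m+2\omega b+1+(2b/\lambda^2)\ln n=o(b).$$

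**(E3)** *Let $c_1=1/(20L)$. For every $S\in\mathcal F$, with $W=\operatorname{span}(\boldsymbol\zeta,\mathbf e_j:j\in S)$,*

$$\|\mathbf P^\perp_{\mathbf AW}\mathbf{Au}\|=(1+O(\lambda^{-1/2}))\sqrt{m-f}\,\|\mathbf P_W^\perp\mathbf u\|,\tag{13}$$

$$\|\mathbf P^\perp_{\mathbf AW}\mathbf{Az}\|\asymp\sqrt m\,\|\mathbf P_W^\perp\mathbf z\|\quad\text{for all $c_1b$-sparse }\mathbf z.\tag{14}$$

Given the restriction of $\mathbf A$ to $W$, the map $\mathbf P^\perp_{\mathbf AW}\mathbf A$ acts on $W^\perp$ as a standard Gaussian matrix with $m-f\ge m/L$ rows. Apply (4) with $x=\sqrt b$ for (13), and with $x=\sqrt{m-f}/2$ for (14). A union bound over $\mathcal F$ and at most $n^{c_1b}\le e^{3c_1m/2}$ supports proves (E3).

The rest of the argument is deterministic on these events.

### C. The Order of Selection

In this subsection constants may also depend on $c_0$. Write $f=kN$, and let $i_k$ be the smallest regular planted index outside $S_k$. We prove

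$$S_k\setminus E\subseteq[1,\ i_k+\omega b/2],\tag{15}$$

$$\{j:1\le j<f-5b\}\subseteq S_k,\tag{16}$$

for all $k\ge1$ up to and including the first one with $f>t-c_0b$. Both statements hold for $k=1$, because $S_1\subseteq E$. Assume that they hold up to $k$, and that $f\le t-c_0b$.

*Step 1: The projected coefficient vector.* Since $|S_k|=f-1$, the definition of $i_k$ and (15) give

$$f-1-|E|-\omega b/2\le i_k\le f+|E|.\tag{17}$$

We have $|E|+N=o(\omega b)$, so $S_k\in\mathcal F$.

Let $U$ consist of $*$ and the unselected planted indices. The sets $U$ and $U_f$ differ in at most $3\omega b$ indices, all in $[f-5b,t]$. On that range, Lemma 2.2 gives $\zeta_j\le C\sigma_f/\sqrt b$ and $|g_j^f|\le CR_f/\sqrt b$. Therefore

$$\|\boldsymbol\zeta_U\|^2=(1+O(\omega))\sigma_f^2,\qquad\langle\boldsymbol\zeta_U,\mathbf g^f_U\rangle=O(\omega\sigma_fR_f),$$

$$\|\mathbf g_U^f\|^2=R_f^2-R_{t+1}^2+O(\omega R_f^2).$$

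The vector $\boldsymbol\rho=\boldsymbol\rho^k$ is obtained from $\mathbf g_U^f$ by projecting out $\boldsymbol\zeta_U$. Also $R_{t+1}\le(1-c)R_f$, because $f\le t-c_0b$. It follows that

$$\boldsymbol\rho=(\mathbf g^f+\Delta\boldsymbol\zeta)_U,\qquad|\Delta|\le C\omega R_f/\sigma_f,\qquad cR_f\le\|\boldsymbol\rho\|\le(1+C\omega)R_f.\tag{18}$$

In particular, $\rho_i=(1+O(\omega))d_f$ for unselected $i$ with $|i-f|\le\omega b$.

Put $\kappa=\|\mathbf r^k\|/\|\boldsymbol\rho\|^2$. By (13), (18) and the definition of $d_f$,

$$\kappa d_f\ge(1-C\omega)\sqrt{2(1+\gamma)\lambda}.\tag{19}$$

Moreover $\|\mathbf r^k\|\asymp\sqrt mR_f$, so $|\ln\|\mathbf r^k\||=O(\lambda)$. Hence $|w_j^k|\le\beta_j$ for all $j$.

*Step 2: The correlations.* An orthonormal basis of $V_k$ consists of the $\mathbf e_j$ with $j\in S_k$, together with $\boldsymbol\zeta_U/\|\boldsymbol\zeta_U\|$ and $\boldsymbol\rho/\|\boldsymbol\rho\|$. Let $\mathbf z$ be either of the last two vectors. It is supported on $U$. By Lemma 2.2 and (18), its planted entries are $O(b^{-1/2})$ and $\|\mathbf z\|_1=O(\sqrt b)$. Treating the regular indices, the index $*$ and the set $E$ separately, we get

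$$|\langle\mathbf z,\mathbf w^k\rangle|\le C\sqrt b\ln\lambda+3\sqrt\lambda\,(1+C|E|/\sqrt b)\le C\sqrt b\ln\lambda.$$

Let $X_j=\langle\mathbf a_j,\mathbf r^k\rangle/\|\mathbf r^k\|$. For unselected $j$, (9) now gives

$$|X_j-\kappa\rho_j|\le\beta_j+C\ln\lambda\quad(j\le t),\qquad|X_j|\le\beta_j\quad(j>t).\tag{20}$$

*Step 3: Proof of (15) at $k+1$.* Let $i=i_{k+1}$. Then $i_k\le i\le f+N+|E|$, so $|i-f|\le\omega b$. Index $i$ is not selected in iteration $k+1$, so no index with $|X_j|<X_i$ is selected in that iteration.

Since $\gamma\sqrt\lambda=\ln^3\lambda$ and $\omega\sqrt\lambda=\ln^2\lambda$, (19) and (20) imply

$$X_i\ge\sqrt{2\lambda}+c\ln^3\lambda.$$

This excludes all regular unplanted indices.

Now let $j>i+\omega b/2$ be regular, planted and unselected. Put $s=\min\{1,(j-i)/b\}\ge\omega/2$ and $\tilde p=p_f+\Delta$. We have

$$\rho_j=d_j\sqrt{1-h_j^2}+\zeta_j(\tilde p-p_j),$$

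and the same formula holds for $i$. Since $p_j\ge p_i$,

$$\rho_i-\rho_j\ge d_i-d_j-Cd_f/b-|\zeta_i-\zeta_j|\,|\tilde p-p_i|.$$

Lemma 2.2, (5) and the Lipschitz condition give

$$d_i-d_j\ge csd_f,\qquad|\zeta_i-\zeta_j|\le C(s+1/\lambda)\frac{\sigma_f}{\sqrt b},\qquad|\tilde p-p_i|\le C\omega\frac{R_f}{\sigma_f}.$$

Thus $\rho_i-\rho_j\ge c\omega d_f$. Part 3) of Lemma 2.2 and (18) also give $\rho_i+\rho_j\ge cd_f$. By (19) and (20),

$$X_i-|X_j|\ge c\ln^2\lambda-C\ln\lambda>0.$$

So $j$ is not selected. Since $i_{k+1}\ge i_k$, this proves (15).

*Step 4: Proof of (16) at $k+1$.* Every unselected regular planted index is at least $f-\omega b$. Hence, by (18)–(20) and Lemma 2.2, all unselected regular indices satisfy $|X_j|\le2\kappa d_f$.

An unselected planted index $j<f-4b$ has $d_j\ge e^2d_f$, so $\rho_j\ge7d_f$ and

$$X_j\ge7\kappa d_f-3\sqrt\lambda-C\ln\lambda\ge4\kappa d_f.$$

An iteration that passes over such a $j$ therefore selects only members of $E$. The same holds at all earlier steps of the induction. If some $j<f+N-5b$ were still unselected after iteration $k+1$, at least $b-2N>|E|$ members of $E$ would have been selected. This contradiction completes the induction.

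### D. Termination

Consider the first $k$ with $kN>t-c_0b$. By (15)–(17), $S_k\in\mathcal F$. The set $\Gamma$ of unselected planted indices has size at most $2c_0b$ and lies in $[t+1-6b,t]$. Lemma 2.2 gives

$$\xi_j\asymp d_t\quad(j\in\Gamma),\qquad\|\boldsymbol\zeta_{\Gamma\cup\{*\}}\|\le C\zeta_*.$$

Here and below, the constants do not depend on $c_0$.

If $\mathbf z$ is supported outside $S_k\cup\{*\}$, then

$$\|\mathbf P_{W_k}^\perp\mathbf z\|^2\ge\|\mathbf z\|^2\zeta_*^2/\|\boldsymbol\zeta_{\Gamma\cup\{*\}}\|^2\ge c\|\mathbf z\|^2.$$

By (14), the matrix $\mathbf\Psi=\mathbf P^\perp_{\mathbf AW_k}\mathbf A$ satisfies $\|\mathbf{\Psi z}\|\asymp\sqrt m\|\mathbf z\|$ for all such $\mathbf z$ that are $c_1b$-sparse. The rest of the run is gOMP on the unselected columns of $\mathbf\Psi$ other than $*$, with data $\mathbf\Psi\boldsymbol\xi_\Gamma$.

Take $c_0\le c_1/8$. Suppose that at most $c_1b/2$ further indices have been selected, and that a nonempty set $\Gamma'\subseteq\Gamma$ remains. The current residual $\mathbf r$ satisfies

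$$\|\mathbf r\|^2\asymp m\|\boldsymbol\xi_{\Gamma'}\|^2\asymp md_t^2|\Gamma'|,\qquad\|\mathbf r\|^2=\langle\mathbf\Psi'\mathbf r,\boldsymbol\xi_{\Gamma'}\rangle.$$

Hence $\|(\mathbf\Psi'\mathbf r)_{\Gamma'}\|^2\ge cm\|\mathbf r\|^2$. The squared correlations of the next batch sum to at least $\min\{1,N/|\Gamma'|\}$ times this quantity, and the batch has squared operator norm at most $Cm$. Consequently, the quantity $H=\|\mathbf r\|^2/(md_t^2)\asymp|\Gamma'|$ decreases by at least $c\min\{N,H\}$.

Initially $H\le Cc_0b$, and $H\ge c$ as long as $\Gamma'\ne\emptyset$. So $\Gamma$ is exhausted within $C(c_0b+N\ln(2N))$ further selections. Since $N\ln(2N)=o(b)$, we can fix $c_0=c_0(L)$ so that this number is below $c_1b/2$.

The selected set then contains $\{1,\dots,t\}$ and has at most $t+b$ elements. Its columns are almost surely linearly independent. The least squares estimate is therefore $\boldsymbol\xi$, and the residual is zero. This proves the claim and Theorem 3.1. ∎

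## V. Proof of Theorem 3.3

In this section $\mathbf A=\sqrt m\,\mathbf\Phi$, and constants depend only on $\bar\alpha$.

### A. Outline and Reduction

We show that w.h.p., for all $\mathbf y,l,k$ as in the theorem and with $\alpha=kN/m$,

$$\|\mathbf r^k\|\le C(1-\alpha)^{\lambda-3\ln\lambda}\|\mathbf r^l\|.\tag{21}$$

We also show that w.h.p., for all nonempty $S$ with $|S|=s\le\bar\alpha m$,

$$\sigma_{\min}(\mathbf\Phi_S)\ge c\,e^{-\lambda s/(m-s)}.\tag{22}$$

Given these bounds, split the iterations from $l$ to $k$ into at most $C(1+J)$ groups, each with at most $b$ selections. For a group running from $j$ to $j'$,

$$\|\mathbf\Phi(\mathbf x^{j'}-\mathbf x^j)\|=\|\mathbf r^j-\mathbf r^{j'}\|\le\|\mathbf r^j\|.$$

Apply (21) at $j$ and (22) to $T^{j'}$. Since $(j'-j)N/m\le1/\lambda$ and $\psi$ is increasing,

$$\|\mathbf x^{j'}-\mathbf x^j\|\le C\exp\big(\lambda\psi(\alpha)+C\alpha\ln\lambda\big)\|\mathbf r^l\|.$$

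Summing over the groups gives (11).

### B. Proof of (21)

Let $H=\sqrt{2\lambda-6\ln\lambda}$. We first show that w.h.p. every unit vector in $\mathbb R^m$ has correlation at least $H$, in magnitude, with at least $m$ columns of $\mathbf A$.

Take an $e^{-\lambda}$-net of the unit sphere with at most $(3e^\lambda)^m$ points. For one net point, the number of correlations exceeding $H+\lambda^{-1/2}$ in magnitude is binomial with mean at least $cm\lambda^{5/2}$. By Chernoff's inequality, w.h.p. this number is at least $2m$ at every net point. Also $\|\mathbf A\|\le3\sqrt n$ w.h.p. A displacement of length $e^{-\lambda}$ therefore changes at most $9\lambda ne^{-2\lambda}\le m$ correlations by more than $\lambda^{-1/2}$. This proves the assertion.

Selected columns are orthogonal to the residual, so every iteration satisfies

$$\|\mathbf r^j\|^2-\|\mathbf r^{j+1}\|^2\ge\frac{NH^2\|\mathbf r^j\|^2}{\|\mathbf P_{T^j}^\perp\mathbf A_{\Lambda^{j+1}}\|^2}.\tag{23}$$

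To bound the denominators, fix any sequence of $\lfloor\bar\alpha m/N\rfloor$ disjoint batches and put

$$Y_j=\big(\|\mathbf P_{T^j}^\perp\mathbf A_{\Lambda^{j+1}}\|-\sqrt{m-jN}-\sqrt N\big)_+.$$

By (4), the expectation of $e^{Y_j^2/4}$ given the earlier batches is at most $2$. There are at most $n^m\le e^{3\lambda m/2}$ sequences. By Markov's inequality, w.h.p. all of them satisfy $\sum_jY_j^2\le8\lambda m$. This covers every run, after extending it arbitrarily if it stops early.

If $\mathbf r^k=\mathbf 0$, (21) is trivial. Otherwise (23) gives

$$\ln\frac{\|\mathbf r^l\|}{\|\mathbf r^k\|}\ge\frac{H^2}2\sum_{j=l}^{k-1}\frac N{m-jN}-\frac{C\lambda N}{m^{3/2}}\sum_{j<k}(\sqrt N+Y_j).$$

By the Cauchy–Schwarz inequality, the subtracted term is at most $C\lambda^{3/2}\sqrt{N/m}\le C$. Since $lN\le b$, the first sum is at least $-\ln(1-\alpha)-C/\lambda$. This proves (21).

### C. Proof of (22)

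This is the usual union bound for Gaussian isometry constants (cf. [17]). For an $m\times s$ standard Gaussian matrix $\mathbf G$ with $2\le s\le m$, [16, Proposition A.3] gives

$$\mathbb P\big(\sigma_{\min}(\mathbf G)\le x\sqrt m\big)\le\Big(\frac{emx}{m-s+1}\Big)^{m-s+1}.$$

There are at most $(en/s)^s\le e^{\lambda s+m}$ sets of size $s$. With $x=ce^{-\lambda s/(m-s)}$ and $c$ small, the failure probability for each $s\le\bar\alpha m$ is at most $e^{-m}$. Sum over $s$. The case $s=1$ follows from the case $s=2$. ∎

## VI. Conclusion

For Gaussian matrices satisfying (3), we have shown that the worst-case noise amplification of gOMP is governed by the total number of selected indices. In the sparsity range of Corollary 3.4, it is linear in $kN\lambda/m$ up to $J_*$, and it is a power of $n/m$ with an explicit exponent when $kN$ is proportional to $m$. As a result, uniform stability with a prescribed iteration count needs order $NK\log(n/m)$ measurements. We have not determined the exact order between the two regimes, and we have not treated smaller $n$ or other matrix ensembles.

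## Appendix A: Proof of Lemma 2.1

For each $l\le k$, we construct an $l$-sparse signal $\mathbf x$ whose noiseless run has two properties: its first $l$ selections involve no ties, and $\operatorname{supp}\mathbf x\subseteq T^l$. These selections are unchanged by small perturbations of $\mathbf x$.

Start with $\mathbf x=\mathbf 0$. Given the signal for some $l<k$, choose $j\notin T^l$ maximizing $\|\mathbf P_{T^l}^\perp\boldsymbol\phi_j\|$, and add a small nonzero multiple of $\mathbf e_j$. The new residual $\mathbf r^l$ is a nonzero multiple of $\mathbf P_{T^l}^\perp\boldsymbol\phi_j$. Almost surely, for all of the finitely many pairs $(T^l,j)$, its correlations with the unselected columns have distinct magnitudes. By the Cauchy–Schwarz inequality, $j$ has the largest one. This completes the induction step.

Finally, add a small nonzero entry outside $T^k$. The resulting signal is $K$-sparse, and $\mathbf x^k\ne\mathbf x$ although $\mathbf v=\mathbf 0$. ∎

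## Appendix B: Proof of Lemma 2.2

The definitions give

$$\ln\frac{\sigma_i}{\sigma_{i+1}}=\frac{\mu(i/b)}b+O(1/m),\qquad\ln\frac{R_i}{R_{i+1}}=\frac{\nu_i}b+O(1/m),\qquad\ln\frac{\nu_{i+1}}{\nu_i}=O(1/m).$$

Part 1) follows from these estimates and their sums over at most $m$ indices.

For part 2), put

$$\mathbf q_l=\sqrt{1-h_l^2}\,\mathbf e_l-h_l\boldsymbol\zeta_{U_{l+1}}/\sigma_{l+1}.$$

Since $\|\boldsymbol\zeta_{U_{l+1}}\|=\sigma_{l+1}$, these vectors are orthonormal and orthogonal to $\boldsymbol\zeta$. By part 1), $\|\mathbf q_l\|_1\le C$. Comparing coordinates gives $\mathbf g^f_{U_f}=\sum_{l=f}^td_l\mathbf q_l$, which proves part 2).

For part 3), use the formula

$$g_i^f=d_i\sqrt{1-h_i^2}+\zeta_i(p_f-p_i).$$

Together with part 1), it gives every assertion except the lower bound for $i\ge f$. For that bound, put $s=(i-f)/b$ and write

$$\frac{g_i^f}{d_f}=\frac{d_i}{d_f}\sqrt{1-h_i^2}-\sum_{l=f}^{i-1}h_ih_l\,\frac{\sigma_i}{\sigma_{l+1}}\,\frac{d_l}{d_f}.\tag{24}$$

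The sum is at most $Cse^{-cs}$, so it is below $1/2$ when $s$ exceeds some $s_1(L)$. For $s\le s_1$, freeze the rates at $\mu=\mu(f/b)$ and $\nu=\nu_f$. The sum becomes a Riemann sum, and (24) equals $\pi(s)+O(\eta)+o(1)$, where

$$\pi(s)=e^{-\nu s}-2\mu\int_0^se^{-\mu(s-r)-\nu r}\,dr.$$

The constant in $O(\eta)$ depends only on $L$.

The function $\pi$ satisfies $\pi(0)=1$, tends to zero at infinity, and solves

$$\frac{d\pi}{ds}=-\nu\pi-2\mu e^{-\mu s}.$$

It changes sign at most once, since $e^{\nu s}\pi(s)$ decreases. While it is positive, it is at most $2e^{-\mu s}-1$. Hence $\int_0^s\pi\le1/(2\mu)$ for all $s$.

Suppose $\pi$ has a negative minimum $-y$ at $s$, and put $x=\nu/\mu\ge1/L$. The derivative vanishes there, so $2e^{-\mu s}=xy$. Integrating the differential equation gives

$$-y=-1+2e^{-\mu s}-\nu\int_0^s\pi\ge-1+xy-x/2.$$

Thus $y\le(1+x/2)/(1+x)\le1-1/(2L+2)$. Choosing $\eta(L)$ small completes the proof. ∎

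## Appendix C: Proof of Proposition 2.3

Let $\theta=(\ell_i,h_i)_{i\le t}$, and let $\varphi_s$ be the density of $\mathcal N(0,s^2\mathbf I_m)$. Given $\theta$, the planted law has density

$$F_\theta=\varphi_{\zeta_*}\Big(\mathbf a_0-\sum_i\zeta_i\mathbf a_{\ell_i}\Big)\Big/\varphi_1(\mathbf a_0)$$

with respect to the standard Gaussian law.

Write $\mathbf a_*=(\mathbf a_0-\sum_i\zeta_i\mathbf a_{\ell_i})/\zeta_*$. Let $G_\theta$ be the event that

$$\|\mathbf a_0\|^2\le2m\qquad\text{and}\qquad\sigma_{\min}([\mathbf a_{\ell_1},\dots,\mathbf a_{\ell_t},\mathbf a_*])\ge c\sqrt m.$$

By (4), for small $c$ its planted probability tends to one uniformly in $\theta$. So $\tilde F=\mathbb E_\theta[F_\theta1_{G_\theta}]$ has mean $1-o(1)$ under the Gaussian law. It suffices to prove $\mathbb E\tilde F^2\le1+o(1)$. Indeed, $\tilde F$ then tends to $1$ in $L^1$. So does the full density $\mathbb E_\theta F_\theta\ge\tilde F$, since it has mean one.

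Let $\hat\theta$ be an independent copy of $\theta$, with weights $\hat{\boldsymbol\zeta}$. The overlap $I=\{i:\ell_i=\hat\ell_i\}$ is independent of all weights. Put

$$Q(I)=\mathbb E[F_\theta1_{G_\theta}F_{\hat\theta}\mid I].$$

Then $\mathbb E\tilde F^2\le\mathbb EQ(I)$. For $l\ge1$, using $n\ge m^3$,

$$\mathbb P(|I|=l)\le\Big(\frac{2et^2}{l\,n}\Big)^l\le e^{-\lambda l/3}.\tag{25}$$

Fix $I$ with $|I|=l$. Since $\zeta_i^2\asymp\sigma_i^2/b$ and $\sigma_i$ decreases,

$$1-\|\boldsymbol\zeta_I\|^2\ge\zeta_*^2+\frac cb\sum_{i=l+1}^t\sigma_i^2\ge ce^{-2Z(l/b)}.\tag{26}$$

*Small overlaps: $l\le s_0b$.* Mehler's expansion in Hermite polynomials, applied to each row, gives

$$\mathbb E[F_\theta F_{\hat\theta}\mid\theta,\hat\theta]=(1-\langle\boldsymbol\zeta_I,\hat{\boldsymbol\zeta}_I\rangle)^{-m}.$$

In particular, $Q(\emptyset)\le1$.

Delete the entries of $\boldsymbol\zeta$ indexed by $I$ in increasing order. If $j\le2s_0b$, deleting entry $j$ removes a fraction at most $h_j^2\le0.21/b$ of the remaining squared norm. If $j>2s_0b$, then by (26) the fraction is at most

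$$Ce^{-2Z(2s_0)+2Z(s_0)}/b\le Ce^{-2s_0/L}/b\le0.21/b$$

for large $s_0$. Hence $1-\|\boldsymbol\zeta_I\|^2\ge(1-0.21/b)^l$, and the same holds for $\hat{\boldsymbol\zeta}$. By the Cauchy–Schwarz inequality, $Q(I)\le e^{\lambda l/4}$. By (25), overlaps with $1\le l\le s_0b$ contribute $o(1)$.

*A bound for larger overlaps.* Put $\hat s=(1-\|\hat{\boldsymbol\zeta}_I\|^2)^{1/2}$. By Lemma 2.2, $\hat s\asymp s_I$ for a deterministic number $s_I$. Under the law planted at $\theta$, average $F_{\hat\theta}$ over the columns $\mathbf a_{\hat\ell_i}$ with $i\notin I$. On $G_\theta$, the result is

$$\frac{\varphi_{\hat s}(\mathbf a_0-\sum_{i\in I}\hat\zeta_i\mathbf a_{\ell_i})}{\varphi_1(\mathbf a_0)}\le e^{Cm}s_I^{-m}\exp\Big(-\frac{cm}{s_I^2}\sum_{i\in I}(\zeta_i-\hat\zeta_i)^2\Big).$$

Given $\hat h_1,\dots,\hat h_{i-1}$, the weight $\hat\zeta_i$ is uniform on an interval of length at least $ce^{-Z(i/b)}/(\lambda\sqrt b)$. The conditional mean of its exponential factor is therefore at most $C\sqrt\lambda\,s_Ie^{Z(i/b)}$.

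For any $I'\subseteq I$, bound the factors outside $I'$ by one, and integrate the others in decreasing order of $i$. Using (26), we obtain

$$\ln Q(I)\le Cm+(m-|I'|)Z(l/b)+\sum_{i\in I'}\big(Z(i/b)+\ln\lambda\big),\tag{27}$$

where $C$ does not depend on $s_0$.

*Profile I, $l>s_0b$.* Here $Z(l/b)\le l/b-0.9s_0$. For large $s_0$, (27) with $I'=\emptyset$ gives $Q(I)\le e^{\lambda l-m}$. Since $2et^2\le bm$, the first bound in (25) is at most $e^{-\lambda l}$. These overlaps contribute at most $me^{-m}$.

*Profile II, $l>s_0b$.* Suppose first that $l\le(\alpha'-\varepsilon)m$. Then (27) with $I'=\emptyset$ gives $\ln Q(I)\le Cm+\lambda l/10\le\lambda l/4$ for large $s_0$. By (25), these overlaps contribute $o(1)$.

If $l>(\alpha'-\varepsilon)m$, take $I'=I\cap[1,(\alpha'-\varepsilon)m]$. Then $|I'|\ge(\alpha'-2\varepsilon)m-1$, and (27) and (25) give

$$\ln Q(I)\le\lambda m\,[z(1-\alpha'+2\varepsilon)+\varepsilon+o(1)],$$

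$$\ln\mathbb P(|I|=l)\le-\lambda m\,[\alpha'-\varepsilon-o(1)].$$

By (7), these overlaps also contribute $o(1)$. ∎

## Appendix D: Proof of Proposition 2.4

In this proof only, set $W_0=\mathbb R\boldsymbol\zeta$, $V_0=W_0+\mathbb R\mathbf u$ and $\mathbf r^0=\mathbf P^\perp_{\mathbf AW_0}\mathbf{Au}$. Put $\tau_k=\|\mathbf r^k\|^{-2}$ and $\mathbf z^k=\tau_k\mathbf r^k$, with $\tau_{-1}=0$ and $\mathbf z^{-1}=\mathbf 0$.

The spaces $\mathbf AW_k$ are nested, so $\langle\mathbf z^l,\mathbf z^k\rangle=\tau_l$ for $l\le k$. The increments $\mathbf z^k-\mathbf z^{k-1}$ are therefore orthogonal to each other and to $\mathbf a_0$. Their squared norms are $\tau_k-\tau_{k-1}$.

Reveal $\mathbf a_0$ and $\mathbf A'\mathbf a_0$. Then, for $k=0,1,\dots$, reveal in turn:

1) the restriction of $\mathbf A$ to $V_k$, which determines $\mathbf z^k$;

2) the vector $\mathbf A'(\mathbf z^k-\mathbf z^{k-1})$, which together with the past determines $S_{k+1}$.

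Each observation is linear in $\mathbf A$, with coefficients determined by earlier observations. Let $Y=\operatorname{span}(\mathbf a_0,\mathbf z^0,\dots,\mathbf z^{k-1})$. Orthogonal components of a Gaussian matrix are independent. Hence, just before step 2), the block $\mathbf P_Y^\perp\mathbf A\mathbf P_{V_k}^\perp$ is conditionally standard Gaussian. It follows that

$$\mathbf P_{V_k}^\perp\mathbf A'(\mathbf z^k-\mathbf z^{k-1})=\sqrt{\tau_k-\tau_{k-1}}\ \mathbf P_{V_k}^\perp\mathbf n^k,$$

where $\mathbf n^k$ is standard Gaussian and independent of the past. Any components of $\mathbf n^k$ not determined by this identity are drawn using independent extra randomness.

Put $\mathbf B^k=\sum_{l\le k}\sqrt{\tau_l-\tau_{l-1}}\,\mathbf n^l$. Since the spaces $V_k$ are nested,

$$\mathbf P_{V_k}^\perp\mathbf A'\mathbf z^k=\mathbf P_{V_k}^\perp\mathbf B^k.$$

The vector $\mathbf A'\mathbf z^k$ is orthogonal to $W_k$ and has inner product one with $\mathbf u$. Its projection onto $V_k$ is therefore $\boldsymbol\rho^k/\|\boldsymbol\rho^k\|^2$. This proves (9) with $\mathbf w^k=\mathbf B^k/\sqrt{\tau_k}$.

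Let $\beta_j$ be the maximum of $|w_j^k|$ over those $k\le t/N$ with $|\ln\tau_k|\le2\lambda^2$, and zero if there are none. For each real $a$, the sequence $\exp(aB_j^k-a^2\tau_k/2)$ is a nonnegative martingale with mean one.

Given $s\ge1$, take a geometric grid with ratio $1+1/s$ that covers $[se^{-\lambda^2},2se^{\lambda^2}]$. It has at most $C\lambda^2s$ points. If $\beta_j\ge s$ is attained at $k$, some grid point $a$ satisfies $s\le a\sqrt{\tau_k}\le s+1$. The martingale for $a$ or for $-a$ then reaches $e^{(s^2-1)/2}$. The maximal inequality and a union bound over the grid give (10). ∎
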